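# The Gain from Cutting Before Linear Smoothing, and the Exact Asymptotic Risk of a Choice Among Linear Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A function with a jump is often estimated by cutting the domain at an estimated point and smoothing each side. We ask how much a linear smoother gains from such cuts, and how much the best finite data-driven choice of smoother can gain. We work in Gaussian white noise of known level $\sigma/\sqrt n$, with squared $L^2$ loss. For functions of total variation at most $V$, smoothing with one nonrandom kernel and a fixed number $K\ge1$ of estimated cuts has minimax risk asymptotic to $\sigma V/(4\sqrt{Kn})$, so the first cut halves the risk. On Besov balls with $1\le p<2$ and $s>1/p-1/2$, we find the rate of projection onto sufficiently regular boundary wavelets for every number of cuts. Our main result is a Pinsker type theorem on these balls for a choice among $N$ arbitrary linear estimators. When $N\to\infty$ and $\log N=o(n^{1/(2s+1)})$, it gives the minimax risk up to a factor $1+o(1)$, in terms of a scalar variational problem.

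**Keywords:** Besov ball; Boundary wavelets; Change point; Exact minimax constant; Linear estimator; Random coding.

## 1. Introduction

A smoother that averages across a discontinuity blurs it. A familiar remedy is to estimate the location of the jump and treat it as a new boundary. Müller (1992) does this with kernels. Park and Kim (2004) rescale each side to the unit interval, expand it in the boundary wavelets of Cohen, Daubechies and Vial (1993), and apply block thresholding.

Consider the white noise form of the regression problem,
$$dY(x)=g(x)\,dx+\varepsilon\,dW(x),\qquad 0\le x\le1,\qquad \varepsilon=\sigma/\sqrt n,$$
where $W$ is a Brownian motion and $\sigma$ is known. The risk of $\hat g$ is $E\|\hat g-g\|^2$, with the norm of $L^2[0,1]$.

The estimator of Park and Kim has two nonlinear ingredients, the cut and the threshold. In their Remark 3 they argue that a split kernel estimator cannot match it over Besov balls, appealing to Donoho and Johnstone (1998). The lower bound there concerns linear estimators, however, and an estimator with data-dependent cuts is not linear. Since their Remark 4 allows several cuts, it is natural to ask how much each cut gains, and how many would make thresholding unnecessary. Placing a cut is one way of letting the data choose a linear smoother, so we also ask what the best such choice achieves.

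Related work includes Pinsker (1980), who finds the exact asymptotic risk on ellipsoids, and Oudshoorn (1998), who treats piecewise Sobolev functions with finitely many jumps. Donoho and Johnstone (1998) study the two extremes of our problem, a single linear estimator and unrestricted estimators. Birgé and Massart (2001) reach minimax rates by selecting from large families of projections. Kneip (1994) and Bellec (2018) give oracle inequalities for a given family of linear estimators, whereas we optimize the family. The closest deterministic notion is the nonlinear Kolmogorov width of Temlyakov (1998); see also Petrova and Wojtaszczyk (2022). Those papers give order bounds, mainly for families of subspaces whose number is at least exponential in their dimension. Zhu and Lafferty (2018) obtain exact constants on Sobolev ellipsoids when a limited number of bits must describe the estimate itself. In our problem the bits describe only the smoother, and we know of no earlier exact constant for it when $p<2$.

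Section 2 treats kernel and boundary wavelet smoothers with estimated cuts. Section 3 gives the exact asymptotic risk of a choice among linear estimators. The proofs are in Sections 4 and 5.

## 2. Smoothing between estimated cuts

### 2.1. Kernel type estimators

Fix $w=w_n\to0$ with $w\sqrt n\to\infty$. We call $\hat g$ a *kernel type estimator with $K$ cuts* if there are data-dependent points $\hat\tau_1,\dots,\hat\tau_K\in[0,1]$ and a nonrandom kernel $k=k_n\in L^2$, supported in $[-w,w]$ with integral one, such that
$$\hat g(x)=\int k(x-y)\,dY(y)$$
whenever $x$ is farther than $w$ from $0$, $1$ and all the cuts. The boundary correction used at the remaining points is unrestricted.

**Theorem 1** *Fix $K\ge0$ and $V>0$. With the infimum taken over kernel type estimators with $K$ cuts,*
$$\lim_{n\to\infty}\sqrt n\,\inf_{\hat g}\sup_{\mathrm{TV}(g)\le V}E\|\hat g-g\|^2=
\begin{cases}\sigma V/2,&K=0,\\[2pt] \sigma V/(4\sqrt K),&K\ge1.\end{cases}$$
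*The limit is attained by an estimator which, given the cuts, is linear and uses on each piece only the data from that piece.*

The case $K=0$ is essentially the classical Wiener filter calculation. The first cut halves the risk, and three more are needed to halve it again.

### 2.2. Boundary wavelet estimators

From now on let
$$1\le p<2,\qquad 1\le q\le\infty,\qquad \nu=\frac1p-\frac12,\qquad s'=s-\nu>0. \tag{1}$$
Let $\mathcal V_J$, $J\ge j_0$, be the nested spaces of Cohen, Daubechies and Vial (1993) on $[0,1]$, with $\dim\mathcal V_J=2^J$. We assume that the wavelets are Lipschitz, have Hölder regularity greater than $s$, and have $M>s$ vanishing moments.

Write $\theta_j\in\mathbb R^{2^j}$ for the wavelet coefficients of $g$ at level $j$. The Besov ball $B^s_{p,q}(C)$ consists of the functions whose scaling coefficients at level $j_0$ have $\ell_p$ norm at most $C$ and for which
$$\big\|(2^{js'}\|\theta_j\|_p)_{j\ge j_0}\big\|_q\le C.$$
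Its minimax risk is of order $n^{-2s/(2s+1)}$, and its linear minimax risk is of order $n^{-2s'/(2s'+1)}$ (Donoho and Johnstone (1998)).

For an interval $I$, let $\mathcal V_J(I)$ be $\mathcal V_J$ transported to $I$ by an affine change of variable. A *split projection with $K$ cuts* is an estimator $\hat g=PY$, where $P$ is the orthogonal projection onto $\bigoplus_I\mathcal V_{J_I}(I)$ for a partition of $[0,1]$ into at most $K+1$ intervals. The real cut points and the levels $J_I\ge j_0$ may depend on the data in any measurable way. The stochastic integrals are defined pathwise by integration by parts. This is the construction of Park and Kim with its thresholded terms removed and its coarse levels left free.

**Theorem 2** *Under these assumptions, for large $n$ and uniformly in $K\ge0$, split projections with $K$ cuts satisfy*
$$\inf_{\hat g}\sup_{g\in B^s_{p,q}(C)}E\|\hat g-g\|^2\asymp n^{-\frac{2s'}{2s'+1}}(K+1)^{-\frac{2\nu}{2s'+1}}+n^{-\frac{2s}{2s+1}}.$$
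*The order is attained with dyadic cuts and a common level on all pieces, by a rule that does not use $s,p,q$ or $C$.*

**Remark 1** For these estimators, cutting can replace thresholding exactly when $K$ is at least of order $n^{1/(2s+1)}$. A bounded number of cuts leaves the linear rate unchanged, without even a logarithmic gain.

## 3. Choice among linear estimators

Let $y_t$ denote the observed coefficients in the wavelet basis. An estimator is *linear* if its coefficients are $v_t+\sum_{t'}T_{tt'}y_{t'}$, with $v,T$ nonrandom and the rows of $T$ square summable. Define
$$R_n(N,C)=\inf_{\hat g_1,\dots,\hat g_N}\ \inf_{\hat l}\ \sup_{g\in B^s_{p,q}(C)}E\|\hat g_{\hat l}-g\|^2,$$
where the $\hat g_l$ are linear and $\hat l$ is any data-dependent index.

For a random variable $U$ with values in $[0,1]$, put
$$\kappa(U)=\sup_{a>0}\frac{-\log Ee^{-a^2U^2}}{a^p},\qquad
\rho(t)=\inf_U\big\{E(1-U)^2+t^p\kappa(U)\big\}\quad(t>0),$$
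and $\rho(0)=0$. Here $1-U$ plays the role of a shrinkage factor, and $E(1-U)^2$ is the variance it incurs. Finally, let
$$\Phi(x)=\sup\Big\{\sum_{j\in\mathbb Z}2^j\rho(t_j):\ t_j\ge0,\ \big\|(2^{j(s+1/2)}t_j)_j\big\|_q\le x\Big\}.$$

**Theorem 3** *Assume (1), $N=N_n\to\infty$ and $\log N=o(n^{1/(2s+1)})$. Then*
$$R_n(N,C)=(1+o(1))\,\frac{\sigma^2}{n}\,\sup_{u>0}\Big\{\Phi\Big(\frac{C\sqrt n}{\sigma}\,u^{\nu}\Big)-u\log N\Big\}. \tag{2}$$
*The right side is of order $n^{-2s'/(2s'+1)}(\log N)^{-2\nu/(2s'+1)}$. The lower bound remains valid when the loss of $\hat g_{\hat l}$ is replaced by $\min_l\|\hat g_l-g\|^2$. The upper bound is attained by estimators that are diagonal in the wavelet basis, selected by Mallows' criterion.*

Thus, to first order, nothing is gained from non-diagonal smoothers, or from an oracle that makes the choice knowing $g$. A change of variable in (2) gives an explicit exchange rate between the size of the family and the size of the ball.

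**Corollary 4** *Under the assumptions of Theorem 3, for every fixed integer $m\ge1$,*
$$R_n(N^m,C)=(1+o(1))\,R_n(N,m^{-\nu}C).$$

**Remark 2** The functional $\Phi$ has the form used by Donoho and Johnstone (1998), with $\rho$ in place of their scalar minimax Bayes risk. Formally setting $p=2$ gives $\kappa(U)=EU^2$, $\rho(t)=t^2/(1+t^2)$ and $\nu=0$. For $q=2$, formula (2) then becomes Pinsker's. For $p<2$ we do not have a closed form for $\rho$.

**Remark 3** Suppose that $K$ cuts are chosen among the points $i/n$, and each piece selects one of at most $n$ linear smoothers. This is a choice among at most $n^{2K+1}$ linear estimators. By Theorem 3 it misses the minimax rate whenever $(K+1)\log n=o(n^{1/(2s+1)})$, which confirms the assertion of Park and Kim for such procedures.

**Remark 4** Counting alone does not give Theorem 2. The best family of $n$ linear estimators beats every split projection with one cut by a factor of order at least $(\log n)^{2\nu/(2s'+1)}$. For split projections, a cut is therefore worth only a bounded number of bits, although its position is a real number.

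## 4. Proofs of Theorems 1 and 2

Throughout, $A$ is a positive constant whose value may change, $\xi=dW$ is the white noise, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. We first record a standard type of bound for the criterion of Mallows (1973).

**Lemma 5** *Let $T_1,\dots,T_N$ be Hilbert–Schmidt operators of operator norm at most 2, and let $r_l=E\|T_lY-g\|^2$. There is a data-dependent $\hat l$ such that, for all $g\in L^2$ and $0<\eta<1$,*
$$E\|T_{\hat l}Y-g\|^2\le(1+\eta)\min_l r_l+A\varepsilon^2(1+\log N)/\eta .$$

*Proof.* Take $\varepsilon=1$. Put $Q_T(y)=\sum_{t,t'}T_{tt'}(y_ty_{t'}-1\{t=t'\})$, a series that converges in mean square. Let $\hat l$ minimize $\|T_lY\|^2-2Q_{T_l}(y)$. The loss of $T_lY$ is $r_l+X_l$. Up to a term independent of $l$, the criterion is $r_l+X_l-X_l'$, where
$$X_l=2\langle T_l^*(T_lg-g),\xi\rangle+Q_{T_l^*T_l}(\xi),\qquad X_l'=2\langle T_lg-g,\xi\rangle+2Q_{T_l}(\xi).$$
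Since $r_l=\|T_lg-g\|^2+\|T_l\|_{HS}^2$, the Gaussian and Hanson–Wright inequalities give
$$\Pr\big(|X_l|+|X_l'|>A\sqrt{r_lx}+Ax\big)\le Ae^{-x}.$$
Hence $Z=\max_l(|X_l|+|X_l'|-\eta r_l)_+$ has mean at most $A(1+\log N)/\eta$. By the definition of $\hat l$, $(1-\eta)r_{\hat l}\le(1+\eta)\min_lr_l+2Z$, and the selected loss is at most $(1+\eta)r_{\hat l}+Z$. Replacing $\eta$ by a small multiple of itself finishes the proof. ∎

### 4.1. Proof of Theorem 1

Put $V_0=V$ and $V_K=V/(2\sqrt K)$ for $K\ge1$. We must show that the minimax risk is $(1+o(1))\varepsilon V_K/2$. For a kernel $k$, let $\chi=k*H-H$, where $H=1_{[0,\infty)}$.

**Lower bound.** Let $g$ be a step function with $m=\max(1,2K)$ jumps of size $V/m$ at the points $i/(m+1)$. For large $n$, at least $m-K$ jumps are farther than $2w$ from all cuts, and $(m-K)(V/m)^2=V_K^2$.

Let $Z(x)=\varepsilon\int k(x-y)\,dW(y)$. Near those jumps we use $(a+z)^2\ge(1-\eta)a^2-z^2/\eta$. Away from all jumps, cuts and endpoints the error is $Z$. Therefore
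$$\|\hat g-g\|^2\ge(1-\eta)V_K^2\|\chi\|^2+\int_w^{1-w}Z^2-(1+\eta^{-1})\int_{\mathcal B}Z^2,$$
where $\mathcal B\subset[w,1-w]$ is a random set of measure $O(w)$. By Cauchy–Schwarz and $EZ(x)^4=3\varepsilon^4\|k\|^4$, the last integral has mean $O(\sqrt w)\varepsilon^2\|k\|^2$. With $\eta=w^{1/4}$, the risk is at least $1-o(1)$ times
$$\varepsilon^2\|k\|^2+V_K^2\|\chi\|^2=\frac1{2\pi}\int\Big(\varepsilon^2|\tilde k(\omega)|^2+\frac{V_K^2|1-\tilde k(\omega)|^2}{\omega^2}\Big)d\omega
\ge\frac1{2\pi}\int\frac{\varepsilon^2V_K^2\,d\omega}{\varepsilon^2\omega^2+V_K^2}=\frac{\varepsilon V_K}2,$$
where $\tilde k$ is the Fourier transform of $k$.

**Upper bound.** Put $h=\varepsilon/V_K$ and $\ell=\sqrt{hw}$, so that $h\ll\ell\ll w$. Let $k$ be proportional to $e^{-|x|/h}$ on $[-\ell,\ell]$ and zero elsewhere. Then $\|k\|^2=(1+o(1))/(4h)$, $\|\chi\|^2\le h/4$, and $\chi$ is supported in $[-\ell,\ell]$.

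Within distance $w$ of the cuts and endpoints, use averages over bins of width at most $h\sqrt w$ that do not cross a cut. This requires $o(1/h)$ bins and gives integrated squared bias at most $V^2h\sqrt w$. It therefore contributes $o(\varepsilon)$ to the risk.

We now exhibit good cuts for a given $g$. Let $\mu=|dg|$, and divide the line into cells of length $w/4$. Averaging over translations of the cells, we can arrange that
$$\mu\otimes\mu\{(t,t'):|t-t'|\le2\ell,\ t\text{ and }t'\text{ lie in different cells}\}\le8\ell V^2/w=o(1).$$
For each of the $K$ heaviest cells meeting $[0,1]$, place a cut on the grid $(w/8)\mathbb Z\cap[0,1]$ within $w/8$ of that cell. Where the kernel is used, its bias $\int\chi(x-t)\,dg(t)$ involves only the other cells.

If $K\ge1$ and $a$ is the mass of the $K$th heaviest cell, the squared masses of the other cells sum to at most $a(V-Ka)\le V_K^2$. The bound $V_K^2$ also holds for $K=0$. The risk with these cuts is thus at most
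$$\varepsilon^2\|k\|^2+(V_K^2+o(1))\|\chi\|^2+o(\varepsilon)\le(1+o(1))\,\varepsilon V_K/2,$$
uniformly in $g$. There are at most $(8/w+1)^K$ choices of cuts, and each gives an operator of norm at most 2. Lemma 5 makes the choice from the data, since $\varepsilon^2\log n=o(\varepsilon)$. ∎

### 4.2. Proof of Theorem 2

Here and in Section 5 we divide the data by $\varepsilon$, so that the noise level is one and the radius is $c=C/\varepsilon$. Put
$$D(b)=(c^2b^{-2\nu})^{1/(2s'+1)}. \tag{3}$$
Then $D(b)\ge b$ exactly when $b\le c^{2/(2s+1)}$, and the asserted order is $D(K+1)+c^{2/(2s+1)}$.

**Upper bound.** We follow the subdivision argument of Birman and Solomjak (1967). Let $e_J(I)$ be the $L^2(I)$ distance from $g$ to $\mathcal V_J(I)$.

Consider the wavelets of absolute scale $2^{-j}$ transported to all dyadic intervals of length $2^{-i}$. They have $M$ vanishing moments, are bounded by $A2^{j/2}$, and have supports of length $O(2^{-j})$ with bounded overlap. By Whitney's inequality and the description of Besov spaces by moduli of smoothness (see DeVore and Popov (1988)), the corresponding coefficients of $g$ have $\ell_p$ norm at most
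$$A2^{j\nu}\omega_M(g,2^{-j})_p\le Ac2^{-js'}.$$
Summing over $j\ge i+J$ gives
$$\Big(\sum_{|I|=2^{-i}}e_J(I)^p\Big)^{1/p}\le A_1c2^{-(i+J)s'}.$$

Starting from $[0,1]$, halve each interval for which $e_J(I)>\eta$. With $x=A_1c2^{-Js'}/\eta$, the number of cuts is at most
$$\sum_{i\ge0}\min\{2^i,\lfloor x^p2^{-is'p}\rfloor\}\le Ax^{1/(s+1/2)}.$$
Let $m=\min\{K+1,\lceil c^{2/(2s+1)}\rceil\}$, and take $x$ to be a small multiple of $m^{s+1/2}$. There are then at most $m$ pieces. The dimension is at most $m2^J$, and the squared approximation error is at most $m\eta^2\le Ac^22^{-2Js'}m^{-2s}$. Choosing $J\ge j_0$ with $m2^J\asymp D(m)$ makes both quantities $O(D(m))$.

We use the following case of Theorem 2 of Birgé and Massart (2001). If a countable family of nonzero finite rank orthogonal projections satisfies $\sum_Pe^{-2\operatorname{rank}P}\le A$, then minimizing $-\|PY\|^2+10\operatorname{rank}P$ gives risk at most $A\inf_P\{\|g-Pg\|^2+\operatorname{rank}P\}$. There are at most $4^k$ dyadic partitions with $k$ cuts, and their ranks are $(k+1)2^J$. The condition therefore holds uniformly in $K$, and the upper bound follows.

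**Lower bound.** We need to control the noise over a continuum of cuts. Let $P_{I,J}$ be the projection onto $\mathcal V_J(I)$. For white noise on the line, we claim that
$$E\sup_{0\le x\le1,\ 1\le h\le2}\Big|\,\|P_{[x,x+h],J}\,\xi\|^2-2^J\Big|\le A2^{3J/4}. \tag{4}$$
Each of the $2^J$ normalized scaling functions is bounded by $A2^{J/2}$, has support of length $O(2^{-J})$, and is Lipschitz with constant $A2^{3J/2}$ inside the interval. Moving $(x,h)$ by $\Delta$ changes it by at most $A\min(1,2^J\Delta)^{1/2}$ in $L^2$. Hence the projection changes by at most $A2^{3J/4}\Delta^{1/4}$ in Hilbert–Schmidt norm. The $L^{10}$ norm of a centered Gaussian quadratic form is at most a constant times its Hilbert–Schmidt norm. Kolmogorov's continuity criterion in two parameters now gives (4).

Let $m$ be the power of two in $[8(K+1),16(K+1))$. If $D(m)/m$ is below a given constant, then $D(K+1)=O(c^{2/(2s+1)})$, and the unrestricted minimax bound suffices. We may therefore assume that $D(m)/m$ exceeds a large constant.

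Let $d=2^j$ be the largest power of two not exceeding $D(m)$. Take interior wavelets $\psi_1,\dots,\psi_m$ of level $j$, spaced $1/m$ apart, with disjoint supports. Then
$$g=\sqrt{d/m}\,\sum_{r=1}^m\psi_r$$
belongs to the ball, because $d^{s'+1/2}m^\nu\le c$. For every realization of $P$, the loss is $\|g-Pg\|^2+\|P\xi\|^2$.

Fix a small power of two $\delta\le1/4$. Call a piece $I$ *coarse* if $2^{J_I}<\delta d|I|$, and *fine* otherwise.

*Case (a): at least $m/4$ of the $\psi_r$ are supported inside coarse pieces.* Let $f$ be the sum of these wavelets, normalized in $L^2$. Then $\langle g,f\rangle\ge\sqrt d/2$. The primitive of $f$ vanishes outside their supporting intervals and has norm at most $A/d$. On a coarse piece, Bernstein's inequality gives $\|(Pg)'\|_{L^2(I)}\le A\delta d\|Pg\|_{L^2(I)}$. Integrating by parts, we get $|\langle Pg,f\rangle|\le A\delta\sqrt d$. For small $\delta$ this yields $\|g-Pg\|^2\ge d/16$.

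*Case (b): fewer than $m/4$ are.* At most $K$ of the supporting intervals have a cut in their interior, and a piece $I$ contains at most $m|I|+1$ of them. The fine pieces therefore have total length at least $1/2$. Those of length at least $1/m$ have total length at least $3/8$.

For such a piece, define $i$ by $2^{-i}\le|I|<2^{1-i}$, and define $J(i)$ by $2^{J(i)}=\delta d2^{-i}$. Then $j_0\le J(i)\le J_I$. Since the spaces are nested,
$$\|P\xi\|^2\ge\sum_I\|P_{I,J(i)}\xi\|^2\ge3\delta d/16-Z,$$
where $Z$ is defined as follows. Group all intervals by $i\le\log_2m$ and by the half-open dyadic cell of length $2^{-i}$ containing their left endpoint. A partition has at most one piece in each group. Let $Z$ be the sum over groups of the supremum of $|\,\|P_{I,J(i)}\xi\|^2-2^{J(i)}|$. By (4) and scaling,
$$EZ\le A\sum_{i\le\log_2m}2^i(\delta d2^{-i})^{3/4}\le A(\delta d)^{3/4}m^{1/4}\le\delta d/16,$$
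since $d/m$ is large.

In both cases the loss is at least $3\delta d/16-Z$. The risk is thus at least $\delta d/8\asymp D(K+1)$. ∎

## 5. Proof of Theorem 3

Put $b=\log N$, $D=D(b)$ as in (3), and
$$S(c,b)=\sup_{u>0}\{\Phi(cu^\nu)-bu\}.$$
The assumptions say that $b\to\infty$ and $D/b\to\infty$. We must show that the rescaled risk is $S(c,b)+o(D)$ and that $S(c,b)\asymp D$.

**Step 1. The functions $\rho$ and $\Phi$.**

Taking $a=1$ shows that $\kappa(U)\ge EU^2/2$. Hence $t^p/(2+t^p)\le\rho(t)\le1$, the upper bound coming from $U=0$. For $t<1$, let $U$ be $0$ with probability $t^p$ and $1$ otherwise. Then $-\log Ee^{-a^2U^2}\le\min\{a^2,p\log(1/t)\}$, so
$$\rho(t)\le t^p\big\{1+(p\log(1/t))^{1-p/2}\big\}. \tag{5}$$
As a function of $t^p$, $\rho$ is nondecreasing and concave. It is therefore continuous, and $\Phi(\lambda x)\le\lambda^p\Phi(x)$ for $\lambda\ge1$.

Since $p(s+1/2)>1$, these bounds give $\Phi(x)\asymp x^{2/(2s+1)}$. By (3),
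$$\Phi(cu^\nu)\asymp D\,(ub/D)^{2\nu/(2s+1)},$$
and the exponent lies in $(0,1)$. Thus $S(c,b)\asymp D$, and the supremum may be restricted to $u\asymp D/b$. For small $\delta>0$ it follows that
$$S\big((1+\delta)c,(1-\delta)b\big)\le S(c,b)+A\delta D. \tag{6}$$

We also need a dual formula. For a finitely supported positive measure $\lambda$ on $(0,\infty)$, put
$$f(U,\lambda)=E(1-U)^2-\int\log Ee^{-a^2U^2}\,d\lambda(a).$$
This is affine in $\lambda$. It is convex and weakly continuous in the law of $U$, which ranges over a compact convex set. The minimax theorem of Fan (1953) gives
$$\rho(t)=\sup\Big\{\inf_Uf(U,\lambda):\int a^p\,d\lambda\le t^p\Big\}. \tag{7}$$

**Step 2. A bound for one linear estimator.**

The next lemma compares the lower tail of the loss of any affine map with that of a diagonal one.

**Lemma 6** *In a finite dimensional space with orthonormal basis $(e_t)$, let*
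$$y=\theta+\xi,\qquad \theta=\sqrt u\sum_{r=1}^m\pm a_re_{\tau_r},\qquad u>4,\quad a_r>0.$$
*Here $\xi$ is standard normal, $\tau_r$ is uniform on an index set of size $d_r$, the signs are symmetric, and all these variables are independent. For every matrix $T$ there are numbers $U_t\in[0,1]$ such that, for every vector $v$,*
$$\log E\exp\Big(-\frac{\|Ty+v-\theta\|^2}{u-4}\Big)\le\Lambda+\frac{\Lambda^2}2-\frac1u\sum_t(1-U_t)^2+\sum_{r=1}^m\log Ee^{-a_r^2U_{\tau_r}^2},$$
*where $\Lambda=4\sum_ra_re^{6a_r^2}d_r^{-1/2}$.*

*Proof.* Put $\beta=1/(u-4)$. If $X$ is normal with mean $\mu$ and variance $\alpha$, then
$$Ee^{-\beta X^2}=(1+2\beta\alpha)^{-1/2}\exp\{-\beta\mu^2/(1+2\beta\alpha)\}.$$
This is at most $e^{-(\alpha+\mu^2)/u}$ if $\alpha\le2$, and at most $e^{-2/u}$ if $\alpha>2$. Let $\Pi$ project onto the eigenvectors of $TT^*$ with eigenvalue at most 2, and let $k=\operatorname{rank}(I-\Pi)$. Given $\theta$, the expectation in the lemma is at most
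$$\exp\Big\{-\frac{2k+\|\Pi T\|_{HS}^2+\|\Pi(T-I)\theta+\Pi v\|^2}{u}\Big\}. \tag{8}$$

Set $z_t=\Pi(T-I)e_t$ and $U_t=\min(1,\|z_t\|)$. The triangle inequality gives $1-U_t\le1-\|\Pi e_t\|+\|\Pi Te_t\|$. As $0\le 1-U_t\le1$, this implies
$$(1-U_t)^2\le\|\Pi Te_t\|^2+2(1-\|\Pi e_t\|^2).$$
Summing over $t$, we get $\sum_t(1-U_t)^2\le\|\Pi T\|_{HS}^2+2k$.

It remains to average the factor of (8) that depends on $\theta$. For a standard normal vector $\zeta$ we have $e^{-\|z\|^2}=Ee^{i\sqrt2\langle\zeta,z\rangle}$. By independence, the average is at most $E\prod_r|F_r(\zeta)|$, where
$$F_r(\zeta)=E_{\tau_r}\cos\big(\sqrt2\,a_r\langle\zeta,z_{\tau_r}\rangle\big).$$
The operator $\Pi(T-I)$ has norm at most $1+\sqrt2$. Hence $F_r$ is Lipschitz with constant $4a_rd_r^{-1/2}$, and its mean $\bar F_r=E\exp(-a_r^2\|z_{\tau_r}\|^2)$ satisfies
$$e^{-6a_r^2}\le\bar F_r\le Ee^{-a_r^2U_{\tau_r}^2}.$$
We have $\prod_r|F_r|\le e^{G}\prod_r\bar F_r$, where $G=\sum_r|F_r-\bar F_r|/\bar F_r$. The function $G$ is $\Lambda$-Lipschitz, and the Gaussian Poincaré inequality applied to each $F_r$ gives $EG\le\Lambda$. Gaussian concentration then gives $Ee^G\le e^{\Lambda+\Lambda^2/2}$. ∎

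**Step 3. The lower bound.**

Fix $\delta>0$; constants in this step may depend on it. Choose $u\asymp D/b$ and a sequence $(t_j)$, feasible for $\Phi(cu^\nu)$, which together attain $S(c,b)$ up to $o(D)$. Feasibility gives $t_j\le A(D/2^j)^{s+1/2}$. By (5), there is a constant $L$ such that the levels outside $D/L\le2^j\le LD$ contribute at most $\delta D/4$. We discard those levels.

Round each remaining $(t_j-\eta)_+$ down to a multiple $t_j'$ of a small constant $\eta$. The $t_j'$ lie in a finite set independent of $n$. By (7) and the continuity of $\rho$, we can choose measures $\lambda_j$ from a finite list, also independent of $n$, such that
$$\int a^p\,d\lambda_j\le t_j'^{\,p},\qquad \sum_j2^j\inf_Uf(U,\lambda_j)\ge S(c,b)+bu-\delta D. \tag{9}$$

Define a prior as in Lemma 6. For each retained level $j$ and each atom $a$ of $\lambda_j$, include $\lfloor2^j\lambda_j(\{a\})/u\rfloor$ terms $\pm a\sqrt u\,e_\tau$, with $\tau$ uniform on level $j$. There are $O(b)$ terms, so $\Lambda=O(b/\sqrt D)$ and $\Lambda+\Lambda^2=o(b)$.

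We check that the prior concentrates on the ball. If $n_t$ terms fall on coordinate $t$, then
$$E\sum_tn_t^2\,1\{n_t\ge2\}\le2E\sum_tn_t(n_t-1)=O(b^2/D)=o(b).$$
On every level with $\lambda_j\ne0$ we have $2^j/u\asymp b$ and $t_j\ge t_j'+\eta$. Hence, with probability tending to one,
$$\|\theta_j\|_p^p\le u^{p/2}\big(2^jt_j'^{\,p}/u+o(b)\big)\le u^{p/2-1}2^jt_j^p$$
on all these levels. Then $2^{js'}\|\theta_j\|_p\le u^{-\nu}2^{j(s+1/2)}t_j$, and $\theta$ lies in the ball of radius $c$.

Now take any linear estimator, and keep only its loss on the retained levels. The other observed coordinates are independent noise, and conditioning on them changes only the vector $v$ in Lemma 6. Apply the lemma and (9), taking for the law of $U$ at level $j$ the empirical distribution of the $U_t$ on that level. The integer parts cost $O(1)$, and we obtain
$$\log E\exp\{-\|\hat g_l-g\|^2/(u-4)\}\le-b-\frac{S(c,b)-\delta D}u+o(b),$$
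uniformly over linear estimators. Since $u\to\infty$, we have $D/(u-4)-D/u=o(b)$. Markov's inequality and a union bound over the $e^b$ estimators give
$$\Pr\Big(\min_l\|\hat g_l-g\|^2\le S(c,b)-2\delta D\Big)\le\exp\{-\delta D/u+o(b)\}\longrightarrow0 .$$
Conditioning the prior on the ball and letting $\delta\downarrow0$ proves the lower bound, including its oracle form.

**Step 4. The upper bound.**

We build the family by random coding, as in rate distortion theory (Shannon (1959)). Fix a small $\delta>0$, and put $b'=(1-\delta)b$ and $S'=S((1+\delta)c,b')$.

*Reduction to finitely many signals.* Let
$$\mathcal J=\{j:\ D/\log b<2^j\le Db^{(\nu+1)/s'}\},$$
a set of $O(\log b)$ levels. Every estimator will keep all coarser coefficients and discard all finer ones. Since $c^2D^{-2s'}=Db^{2\nu}$, this costs $O(D/\log b+D/b^2)=o(D)$.

Divide the levels in $\mathcal J$ into blocks of common length $\ell$, the largest power of two not exceeding $\max(1,D/b^2)$. The number $B$ of blocks is at most $b^A$, and $\ell b=o(D)$. Let $z_i$ be the Euclidean norm of $\theta$ on block $i$, rounded down to a multiple of $\sqrt{D/(bB)}$. Each $z_i^2$ is at most $Db^A$, so there are at most $\exp(b^A)$ possible vectors $z$.

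Call block $i$ *large* if $z_i^2>D/\sqrt b$. On level $j$ we have $\sum_iz_i^p\le\|\theta_j\|_p^p$. The number of large blocks is therefore at most
$$m_0=\sum_{j\in\mathcal J}\frac{c^p2^{-js'p}}{(D/\sqrt b)^{p/2}}\le Ab^{1-p/4}(\log b)^{s'p}.$$
There are $e^{o(b)}$ sets of at most $m_0$ blocks.

For $j\in\mathcal J$, round $2^{js'}\|\theta_j\|_p$ up to a positive multiple $c_j$ of $c/b$. We call $(c_j)$ the *profile* of $\theta$. There are $e^{o(b)}$ profiles, and for large $n$ each has $\ell_q$ norm at most $(1+\delta)c$.

*The law of the shrinkage factors.* Fix a profile and put $\gamma_j=2^{-js'}c_j$. For laws of $U_j$, $j\in\mathcal J$, and $u>0$, consider
$$\mathcal H=\sum_j2^jE(1-U_j)^2+u^{1-p/2}\sum_j\gamma_j^p\kappa(U_j)-b'u.$$
For each $u$, its infimum over the laws is $\sum_j2^j\rho(u^\nu\gamma_j2^{-j/p})-b'u\le S'$.

The function $\mathcal H$ is convex and lower semicontinuous in the laws, which range over a compact convex set. In $u$ it is either continuous and concave or identically $+\infty$. Thus $\arctan\mathcal H$ is real valued, quasiconvex in the laws and quasiconcave in $u$, with the required semicontinuity, and the minimax theorem of Sion (1958) applies. It provides laws for which $\mathcal H\le S'$ for all $u$.

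Write $v_0=\sum_j2^jE(1-U_j)^2$ for these laws. Letting $u\downarrow0$ shows that $v_0\le S'$. Putting $u=1/\beta$ gives
$$\beta^{p/2}\sum_j\gamma_j^p\kappa(U_j)\le b'+\beta(S'-v_0),\qquad\beta>0. \tag{10}$$

*One random draw.* Give each block $i$ an independent variable $U^{(i)}$ with the law assigned to its level. Fix a vector $z$ arising from a signal with this profile, and put
$$X=\sum_{i\text{ not large}}z_i^2(U^{(i)})^2,\qquad F(\beta)=-\log Ee^{-\beta X},\qquad x_0=S'-v_0+\delta D.$$
By the definition of $\kappa$ and (10),
$$F(\beta)-\beta x_0\le b'-\beta\delta D.$$
The left side vanishes at zero, so it attains its maximum over $[0,\infty)$ at some $\beta\le b/(\delta D)$.

Tilt the distribution by the density $e^{F(\beta)-\beta X}$. The summands of $X$ remain independent and lie in $[0,D/\sqrt b]$. The tilted mean $F'(\beta)$ is at most $x_0$, with equality if $\beta>0$. The tilted variance is therefore at most $x_0D/\sqrt b$. With tilted probability at least $1/2$, $X$ lies within $\Delta=(2x_0D/\sqrt b)^{1/2}=O(Db^{-1/4})$ of its tilted mean. Undoing the tilt gives
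$$\Pr(X\le x_0+\Delta)\ge\tfrac12\exp\{\beta(x_0-\Delta)-F(\beta)\}\ge e^{-b'-o(b)}.$$

The sum $\sum_i\ell(1-U^{(i)})^2$ has mean $v_0=O(D)$ and independent summands in $[0,\ell]$. By Bernstein's inequality and $\ell b=o(D)$, it exceeds $v_0+\delta D$ with probability $o(e^{-b})$. Call the draw *good for $z$* if
$$X\le x_0+\Delta\qquad\text{and}\qquad\sum_i\ell(1-U^{(i)})^2\le v_0+\delta D.$$
This has probability at least $e^{-b'-o(b)}$, uniformly in $z$ and in the profile.

*The family.* For each profile take $\lceil e^{(1-\delta/2)b}\rceil$ independent draws. The probability that some $z$ with that profile has no good draw is at most
$$\exp\{b^A-e^{\delta b/2-o(b)}\}<1 .$$
We can therefore fix draws such that every $z$ has a good one.

For each profile, each of its draws and each set of at most $m_0$ blocks, form the diagonal estimator that keeps the chosen blocks and multiplies every other block $i$ by $1-U^{(i)}$. The number of estimators is $e^{(1-\delta/2)b+o(b)}\le N$ for large $n$.

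Given $\theta$, use its profile, a good draw and its set of large blocks. The risk of this estimator is at most
$$o(D)+(v_0+\delta D)+\ell m_0+\big(\sqrt{x_0+\Delta}+\sqrt{D/b}\big)^2=S'+2\delta D+o(D),$$
where $\sqrt{D/b}$ accounts for the rounding of $z$. Since $b=o(D)$, Lemma 5 makes the selection from the data at a further cost $o(D)$. By (6) the resulting risk is at most $S(c,b)+A\delta D+o(D)$, uniformly over the ball. Letting $\delta\downarrow0$ completes the proof. ∎

## References

Bellec, P. C., 2018. Optimal bounds for aggregation of affine estimators. Ann. Statist. 46, 30–59.

Birgé, L., Massart, P., 2001. Gaussian model selection. J. Eur. Math. Soc. 3, 203–268.

Birman, M. S., Solomjak, M. Z., 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Math. USSR Sb. 2, 295–317.

Cohen, A., Daubechies, I., Vial, P., 1993. Wavelets on the interval and fast wavelet transforms. Appl. Comput. Harmon. Anal. 1, 54–81.

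DeVore, R., Popov, V., 1988. Interpolation of Besov spaces. Trans. Amer. Math. Soc. 305, 397–414.

Donoho, D. L., Johnstone, I. M., 1998. Minimax estimation via wavelet shrinkage. Ann. Statist. 26, 879–921.

Fan, K., 1953. Minimax theorems. Proc. Natl. Acad. Sci. USA 39, 42–47.

Kneip, A., 1994. Ordered linear smoothers. Ann. Statist. 22, 835–866.

Mallows, C. L., 1973. Some comments on $C_p$. Technometrics 15, 661–675.

Müller, H. G., 1992. Change-points in nonparametric regression analysis. Ann. Statist. 20, 737–761.

Oudshoorn, C. G. M., 1998. Asymptotically minimax estimation of a function with jumps. Bernoulli 4, 15–33.

Park, C.-W., Kim, W.-C., 2004. Estimation of a regression function with a sharp change point using boundary wavelets. Statist. Probab. Lett. 66, 435–448.

Petrova, G., Wojtaszczyk, P., 2022. On the entropy numbers and the Kolmogorov widths. arXiv:2203.00605.

Pinsker, M. S., 1980. Optimal filtering of square-integrable signals in Gaussian noise. Probl. Inf. Transm. 16, 120–133.

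Shannon, C. E., 1959. Coding theorems for a discrete source with a fidelity criterion. IRE Nat. Conv. Rec., Part 4, 142–163.

Sion, M., 1958. On general minimax theorems. Pacific J. Math. 8, 171–176.

Temlyakov, V. N., 1998. Nonlinear Kolmogorov widths. Math. Notes 63, 785–795.

Zhu, Y., Lafferty, J., 2018. Quantized minimax estimation over Sobolev ellipsoids. Inf. Inference 7, 31–82.
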